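# AN OPTIMAL DISCARDING METHOD FOR FEDERATED LEARNING WITH CONFLICTING NONLINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained federated learning (FL) is usually analyzed under the assumption that one model meets every client's constraint. It is also evaluated by the *feasible ratio*, the fraction of clients whose constraints are met. We ask how well this ratio can be maximized when the constraints conflict. Suppose that some model in a ball of radius $D$ violates only $k$ of $m$ constraints, and that the output may violate $qk$ of them by more than $\epsilon$. For $L$-smooth, $\mu$-strongly convex functions with $\mu\ge0$, we prove that the communication complexity has a sharp threshold at
$$\epsilon^*(q)=\frac{D^2}{2}\max\Big\{\frac{L}{\lfloor q\rfloor}-\mu,\ 0\Big\}.$$
Above it, a deterministic method succeeds in a number of rounds independent of $m$, $k$, and the dimension. Below it, every randomized protocol needs $2^{\Omega(m)}$ bits, even with unlimited local computation. For $\mu>0$, we show that (i) the best approximation factor for the number of unsatisfied clients is exactly $\lceil L/\mu\rceil$; (ii) a constant multiple of this factor is attainable at accelerated rates; and (iii) if each client sets its threshold $\delta$ above its own optimal loss, every factor strictly between $1$ and $\lceil L/\mu\rceil$ costs $\exp(\Theta(\delta/\epsilon))$ rounds. These results concern communication and oracle calls, not the server's running time.

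## 1 INTRODUCTION

A client in FL may accept a shared model only if it passes a local test $h_i(x)\le0$. The `AdaP-SCAFFOLD` method (Anonymous, 2027) enforces such tests, along with a global constraint $h_0(x)\le0$, through a growing Moreau-smoothed ReLU penalty. Its analysis needs a point that passes all the tests. We drop this requirement and study
$$f_k^*\triangleq\min_{x\in\mathcal B}\Big\{f(x)\triangleq\frac1m\sum_{i=1}^mf_i(x)\ :\ h_0(x)\le0,\ \ V_0(x)\le k\Big\},\tag{1}$$
where $\mathcal B\triangleq\{x\in\mathbb R^n:\|x\|\le D\}$ and $V_\epsilon(x)\triangleq|\{i\in[m]:h_i(x)>\epsilon\}|$. The feasible ratio of $x$ is $1-V_0(x)/m$. For $k>0$, problem (1) is generally nonconvex, since the clients to be discarded are unknown.

**Motivation.** Anonymous (2027, Remark 2.3) suggests placing each client's threshold at some slack above its own optimal loss. This makes each constraint strictly feasible, but it does not make the constraints compatible. Indeed, no feasible ratio in that paper's tables reaches one.

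When constraints conflict, the penalty can be a poor proxy for the ratio. Take $n=1$ and an inactive $h_0$. Let $h_i(x)=(x^2-1)/2$ for $i<m$ and $h_m(x)=((x-a)^2-1)/2$. For large $a$, the aggregate penalty is minimized at $a/m$, which violates all $m$ constraints. The origin violates just one.

**Background and gaps.** The guarantees of He et al. (2024) and Anonymous (2027) concern $k=0$. Ebrahimi et al. (2026) accommodate heterogeneous constraints by giving clients separate models. Cho et al. (2022) target the feasible ratio directly, under the name *global model appeal*, and prove convergence to a stationary point of a sigmoid surrogate. We know of no earlier result that determines how closely the best feasible ratio can be approximated with limited communication.

**Contributions.** We answer this question for smooth convex constraints.

*(I) A dimension-free approximation method.* Our method, `FedDiscard`, outputs an average of $p=\lfloor q\rfloor$ points, each of which discards at most $k$ clients. It reaches every tolerance above $\epsilon^*(q)$, for both the objective and the retained constraints. It needs no constraint qualification and no bound on gradients or heterogeneity.

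*(II) A matching unconditional lower bound.* Every tolerance below $\epsilon^*(q)$ requires exponentially many bits, and also exponentially many exact gradient evaluations. The two bounds agree in the constant and in the rounding of $q$. For example, at condition number $1.01$, factor $2$ takes $O(\log(1/\epsilon))$ rounds, while factor $1.99$ takes exponential communication.

*(III) Rates on both sides of the threshold.* Factor $35L/\mu$ is attainable in $\widetilde O(\sqrt{L/\mu})$ rounds. Below the threshold, we determine the order of the exponent when all clients use the same slack.

**Related work.** For linear constraints, the minimum number of violations can be approximated within $n+1$ in polynomial time (Amaldi & Kann, 1998), and constant factors are NP-hard (Arora et al., 1997). For halfspaces with margin $\gamma$, Diakonikolas et al. (2019) obtain factor $q$ in time exponential in $\widetilde O(1/(q\gamma)^2)$, together with conditional lower bounds.

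The condition number plays a related role in sparse optimization, where one smooth function is minimized over a known union of subspaces. There, a sparsity increase linear in the condition number suffices (Axiotis & Sviridenko, 2022), and smaller powers are conditionally hard (Lin et al., 2026). In (1), the constraints that may be discarded are themselves nonlinear and unknown to the server. Table 1 compares the guarantees.

**Table 1: Guarantees on the number of violated constraints.**

| Work | Constraints | Guarantee | Resource |
|---|---|---|---|
| Anonymous (2027) | Smooth convex | Requires $k=0$ | Rounds |
| Cho et al. (2022) | Smooth | Stationarity of a surrogate | Rounds |
| Amaldi & Kann (1998) | Linear | Factor $n+1$ | Time |
| **This work** | Smooth convex | Factor $LD^2/(2\epsilon)$ up to rounding; optimal | Bits, oracle calls |
| **This work** | Smooth strongly convex | Factor $\lceil L/\mu\rceil$; optimal | Bits, oracle calls |

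Several of our tools are classical. The upper bounds use Maurey's sampling argument (Pisier, 1981), the three-point inequality (Chen & Teboulle, 1993), and quadratic lower models and acceleration (Nesterov, 2004). The lower bound uses the fact that sparse points of a simplex have large norm (see Jaggi, 2013), joint variables in the style of Sherali & Adams (1990), and amplification by dispersers (Zuckerman, 1996). It reduces from set disjointness, which Kane et al. (2019) also used for distributed classification.

## 2 ALGORITHM OUTLINE

**Assumption 2.1.** Let $0\le\mu<L$.

(i) All $f_i$ and $h_i$, including $h_0$, are $L$-smooth and $\mu$-strongly convex on $\mathbb R^n$.

(ii) Client $i$ can evaluate $f_i$, $h_i$, and their gradients exactly. The server knows $h_0$.

(iii) Problem (1) is feasible. We write $x^*$ for a minimizer.

We exclude $\mu=L$ only because one evaluation then reveals each function completely.

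**Definition 2.2.** Let $q\ge1$ be real and let $\epsilon>0$. A point $x\in\mathcal B$ is *$(q,\epsilon)$-feasible* if $h_0(x)\le\epsilon$ and $V_\epsilon(x)\le qk$. It is a *$(q,\epsilon)$-solution* if, in addition, $f(x)\le f_k^*+\epsilon$.

**Remark 2.3 (Cost models).** In the *oracle model*, one call returns one client's exact values and gradients at any chosen point. A *round* consists of one call to each client. In the *bit model*, clients know their functions completely, and we count the bits exchanged with the server. In both models, computation is free, shared randomness is allowed, and the server produces the output.

For $\varphi\in\{f,h_0,\dots,h_m\}$, a round at $y$ reveals the lower model
$$\underline\varphi(v;y)\triangleq\varphi(y)+\langle\nabla\varphi(y),v-y\rangle+\frac\mu2\|v-y\|^2\le\varphi(v).$$
Define the candidate set
$$\mathcal P(y)\triangleq\big\{v\in\mathcal B:\ \underline h_0(v;y)\le0,\ \ |\{i\in[m]:\underline h_i(v;y)>0\}|\le k\big\}.$$
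For a tuple $\mathbf v=(v_1,\dots,v_p)$ with mean $\bar v$, define
$$\psi_y(\mathbf v)\triangleq\frac L2\|\bar v-y\|^2-\frac{\mu}{2p}\sum_{j=1}^p\|v_j-y\|^2 .$$

**Algorithm 1** (`FedDiscard`)

**input:** budget $k$, integer $p\ge1$, tolerance $\epsilon$, and number of rounds $R$. Set $y_1:=0$.

**for** $r=1,\dots,R$ **do**

1. Broadcast $y_r$ and collect values and gradients.
2. Set $\theta_r:=\min\{\max_j\underline f(v_j;y_r):\mathbf v\in\mathcal P(y_r)^p,\ \psi_{y_r}(\mathbf v)\le\epsilon\}$, with $\min\emptyset=\infty$. If $\theta_r<\infty$, let $x_r$ be the mean of a minimizing tuple.
3. Let $\mathcal Q_r$ be the closure of $\{v\in\mathcal P(y_r):\underline f(v;y_r)<\theta_r\}$. Exit the loop if it is empty.
4. Choose a distribution $\nu$ on $\mathcal Q_r$ that minimizes $\mathbb E[\psi_{y_r}(\mathbf v)]$ for independent $v_1,\dots,v_p\sim\nu$. Let $y_{r+1}$ be the mean of $\nu$.

**output:** the $x_r$ with the smallest finite $\theta_r$, or "failure" if there is none.

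The query points and the candidates have different roles. A query point $y_r$ may violate almost every constraint, and serves only to gather information. Each candidate $x_r$ is built afresh from $p$ points, so discarded clients do not accumulate across rounds.

## 3 A PROXIMAL INEQUALITY ON NONCONVEX SETS

Our first lemma shows that $\psi_y$ certifies the quality of an average.

**Lemma 3.1.** Let Assumption 2.1(i) hold and let $y\in\mathbb R^n$.

(i) The set $\mathcal P(y)$ is compact and contains every feasible point of (1).

(ii) If $\mathbf v\in\mathcal P(y)^p$ and $\psi_y(\mathbf v)\le\epsilon$, then $\bar v$ is $(p,\epsilon)$-feasible and $f(\bar v)\le\max_j\underline f(v_j;y)+\epsilon$.

When no good certificate exists, the following operation makes progress.

**Definition 3.2 (Mixed proximal step).** Let $\mathcal Q\subset\mathbb R^n$ be nonempty and compact, and let $\phi$ be continuous on $\mathcal Q$. Given $w\in\mathbb R^n$, $c>0$, and an integer $p\ge1$, put
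$$\Psi(\mathbf v)\triangleq\frac c2\|\bar v-w\|^2+\frac1p\sum_{j=1}^p\phi(v_j),\qquad E\triangleq\min_{\mathbf v\in\mathcal Q^p}\Psi(\mathbf v).$$
Let $w^+$ be the mean of a distribution $\nu$ on $\mathcal Q$ that minimizes $J(\nu)\triangleq\mathbb E_{\mathbf v\sim\nu^{\otimes p}}[\Psi(\mathbf v)]$.

**Proposition 3.3.** A minimizing distribution exists, and every $v\in\mathcal Q$ satisfies
$$E+\frac c2\Big(1-\frac1p\Big)\|w^+-v\|^2\le\frac c2\|w-v\|^2+\phi(v).\tag{2}$$

Neither $\mathcal Q$ nor $\phi$ needs to be convex. Compared with the usual three-point inequality, (2) loses only the factor $1-1/p$. Strong convexity will supply a contraction factor $1-\mu/L$, and the two balance at $p=L/\mu$.

## 4 MAIN CONVERGENCE GUARANTEES

**Technical challenges.** A gradient from a client that should be discarded can point away from $x^*$ and be arbitrarily large. The server cannot identify such clients. Proposition 3.3 avoids the need to do so, because it holds for all candidates at once.

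The lower bound must rule out outputs that are not averages of candidates, and it must show that the fractional part of $q$ is useless. We build public constraints that force every acceptable output to have norm at least about $D/\sqrt{\lfloor q\rfloor}$. We then add private constraints that can hold at such a point only if the clients' exponentially large sets intersect. All proofs are in Appendix A.

Throughout, let
$$p\triangleq\lfloor q\rfloor,\qquad\beta\triangleq\frac{1-1/p}{1-\mu/L},\qquad\Delta\triangleq D\|\nabla f(0)\|+\frac{LD^2}{2}.$$

**Theorem 4.1 (Convex setting).** Consider instances satisfying Assumption 2.1, with any $\mu\ge0$.

(i) [Upper bound] Algorithm 1 returns a $(q,\epsilon)$-solution whenever
$$\epsilon>\epsilon_R\triangleq\frac{(L-\mu)D^2}{2(1+\beta+\dots+\beta^{R-1})}.$$
Moreover, $\epsilon_R\to\epsilon^*(q)$ as $R\to\infty$.

(ii) [Lower bound] Let $0<\epsilon<\epsilon^*(q)$. There are $c_0,C_0>0$, depending only on $q$, $\mu/L$, and $\epsilon/(LD^2)$, with the following property. For each integer $k\ge C_0$, there are $m,n\le C_0k$ such that finding a $(q,\epsilon)$-feasible point with probability at least $2/3$ requires, in the worst case,

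- at least $c_02^k$ bits in the bit model, and
- at least $c_02^k/k$ calls in the oracle model.

(iii) [Acceleration] If $\epsilon\le LD^2$ and $q\ge20LD^2/\epsilon$, a deterministic method finds a $(q,\epsilon)$-solution in $O\big(\sqrt{LD^2/\epsilon}\,\log(2+\Delta/\epsilon)\big)$ rounds.

**Remark 4.2.** For $\mu=0$, we have $\epsilon_R\le LD^2/\big(2p(1-e^{-R/p})\big)$. Thus $5p$ rounds come within one percent of the best tolerance attainable with subexponential communication. We make no claim at $\epsilon=\epsilon^*(q)$ itself.

**Theorem 4.3 (Strongly convex setting).** Consider instances satisfying Assumption 2.1 with $\mu>0$, and let $\kappa\triangleq L/\mu$.

(i) [Attainable factors] If $q\ge\lceil\kappa\rceil$, then for every $\epsilon>0$, Algorithm 1 returns a $(q,\epsilon)$-solution when $R>LD^2/(2\epsilon)$. If $p>\kappa$, it also suffices that
$$R\ge1+\frac{p\kappa}{p-\kappa}\log\Big(1+\frac{LD^2}{\epsilon}\Big).$$

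(ii) [Unattainable factors] If $q<\lceil\kappa\rceil$, then $\epsilon^*(q)>0$, and the exponential bounds of Theorem 4.1(ii) hold for every smaller tolerance.

(iii) [Acceleration] If $q\ge35\kappa$, a deterministic method finds a $(q,\epsilon)$-solution in $O\big(\sqrt\kappa\,\log(2+\mu D^2/\epsilon)\log(2+\Delta/\epsilon)\big)$ rounds.

(iv) [Common slack] Fix $1<q<\lceil\kappa\rceil$ and $\delta>0$. Consider instances, with arbitrary $m,n,k$, such that $\min_{\mathbb R^n}h_i=-\delta$ for all $i\in[m]$ and $\min_{\mathbb R^n}h_0\ge-\delta$. Let $R(\epsilon)$ be the least number of rounds that suffices to find a $(q,\epsilon)$-feasible point with probability at least $2/3$ on every such instance. For all sufficiently small $\epsilon$,
$$c_1\,\delta/\epsilon\le\log R(\epsilon)\le C_1\,\delta/\epsilon,$$
where $c_1,C_1>0$ depend only on $q$ and $\kappa$.

**Remark 4.4 (Unknown budget).** Let $k^*$ be the smallest $k$ for which (1) is feasible. If $\epsilon>\epsilon_R$, Algorithm 1 returns a point for every $k\ge k^*$. By Lemma 3.1, any returned point is $(p,\epsilon)$-feasible for the budget used, even if $k<k^*$. Bisection with $O(\log(2m))$ runs finds a successful budget $k$ such that $k=0$ or $k-1$ fails. Then $k\le k^*$, so the output satisfies $V_\epsilon(x)\le pk^*$.

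**Remark 4.5 (Participation and precision).** Suppose only $s$ uniformly sampled clients respond at a time. Repeating each broadcast until all have responded simulates a round in $O((m/s)\log(2m))$ expected broadcasts. Appendix A.5 shows that Algorithm 1 needs only logarithmically many bits per coordinate. Hence the upper and lower bounds apply in the same models.

## 5 CONCLUSION

We determined how closely the best feasible ratio can be approximated with subexponential communication. For smooth strongly convex constraints, the number of unsatisfied clients can be approximated within the ceiling of the condition number, and within no smaller factor.

Two limitations remain. First, we assume exact local evaluations. Second, the server's subproblems are nonconvex and include minimizing the number of violated linear inequalities, so we claim no polynomial running time. Stochastic evaluations, and the optimal number of rounds for factors between $\lceil\kappa\rceil$ and $35\kappa$, are left open.

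## A TECHNICAL APPENDICES

### A.1 Proof of Lemma 3.1

(i) The set $\mathcal P(y)$ is a finite union of compact sets, one for each choice of at most $k$ discarded clients. It contains the feasible set of (1) because $\underline h_i\le h_i$.

(ii) For $\varphi\in\{f,h_0,\dots,h_m\}$, smoothness gives
$$\varphi(\bar v)\le\varphi(y)+\langle\nabla\varphi(y),\bar v-y\rangle+\frac L2\|\bar v-y\|^2=\frac1p\sum_{j=1}^p\underline\varphi(v_j;y)+\psi_y(\mathbf v).$$
This proves the claims for $f$ and $h_0$. It also gives $h_i(\bar v)\le\epsilon$ unless $\underline h_i(v_j;y)>0$ for some $j$. There are at most $pk$ such clients. □

### A.2 Proof of Proposition 3.3

Put $c'=c(1-1/p)$ and $b(v)=\frac{c}{2p}\|v-w\|^2+\phi(v)$. Expanding the square and using independence,
$$J(\nu)=\frac{c'}2\|\mathbb E_\nu[v]-w\|^2+\mathbb E_\nu[b(v)].$$
The pair $(\mathbb E_\nu[v],\mathbb E_\nu[b(v)])$ ranges over the convex hull of the graph of $b$, which is compact. Hence a minimizer $\nu$ exists. Since $J(\nu)$ is an average of values of $\Psi$, we have $E\le J(\nu)$.

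Fix $v\in\mathcal Q$. Let $\nu_\lambda$ be the mixture that puts weight $1-\lambda$ on $\nu$ and weight $\lambda$ on the point $v$. The function $\lambda\mapsto J(\nu_\lambda)$ is a polynomial of degree at most two, with quadratic coefficient $\frac{c'}2\|v-w^+\|^2$. It is minimized over $[0,1]$ at $0$, so its linear coefficient is nonnegative. Therefore
$$E+\frac{c'}2\|v-w^+\|^2\le J(\nu_1)=\frac c2\|v-w\|^2+\phi(v).\qquad\square$$

### A.3 Proof of Theorem 4.1

#### A.3.1 Upper bound

By Lemma 3.1, it suffices to show that some executed round has $\theta_r\le f_k^*$. Suppose none does. Then $\underline f(x^*;y_r)\le f_k^*<\theta_r$, so $x^*\in\mathcal Q_r$ and all $R$ rounds are executed.

By the definition of $\theta_r$, every $p$-tuple from $\{v\in\mathcal P(y_r):\underline f(v;y_r)<\theta_r\}$ has $\psi_{y_r}>\epsilon$. By continuity, $\psi_{y_r}\ge\epsilon$ on $\mathcal Q_r^p$.

Step 4 is the mixed proximal step with $w=y_r$, $c=L$, and $\phi=-\frac\mu2\|\cdot-y_r\|^2$. Write $d_r=\|y_r-x^*\|^2$. Applying (2) at $x^*$ gives
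$$\epsilon+\frac L2\Big(1-\frac1p\Big)d_{r+1}\le\frac{L-\mu}2d_r,\qquad\text{that is,}\qquad\frac{2\epsilon}{L-\mu}\le d_r-\beta d_{r+1}.$$
Multiply by $\beta^{r-1}$ and sum over $r\le R$. Since $d_1\le D^2$, we obtain $\epsilon\le\epsilon_R$, a contradiction.

Finally, $(L-\mu)(1-\beta)=L/p-\mu$. If $\beta<1$, this gives $\epsilon_R\to\frac{D^2}2(L/p-\mu)$. If $\beta\ge1$, then $\epsilon_R\to0$. This proves (i). □

#### A.3.2 Additional lemmas for the lower bound

The substitution $h\mapsto D^2h(\cdot/D)$ preserves $L$ and $\mu$, so we may assume $D=1$. Because $\epsilon<\frac12(L/p-\mu)$, we can fix $\zeta\in(0,1/2)$ such that
$$\varrho\triangleq\frac{1-2\zeta}{\sqrt{p+\zeta}}>\zeta\qquad\text{and}\qquad\frac L2(\varrho-\zeta)^2-\frac\mu2>\epsilon.\tag{3}$$
Set $t=\lceil2/\zeta^2\rceil$ and $M=4^t$. Because $q<p+1$, we can fix $\alpha\in(0,\zeta/M]$ with $(p+1)(1-2\alpha)>q$. Set $\ell=\lceil2/\alpha^2\rceil$ and $W=\lceil q/\alpha\rceil$. None of these constants depends on $k$.

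For a word $\mathbf c\in[M]^k$, let $e_{\mathbf c}\in\mathbb R^{[k]\times[M]}$ be the unit vector with entries $k^{-1/2}$ at the positions $(b,c_b)$ and zeros elsewhere. We call each $b\in[k]$ a *block*.

**Lemma A.1.** There is a set $\mathcal C\subset[M]^k$ of size $2^k$ such that, for every unit vector $g$, the list
$$\Lambda(g)\triangleq\{\mathbf c\in\mathcal C:\langle g,e_{\mathbf c}\rangle\ge\zeta\}$$
has fewer than $t$ elements.

*Proof.* Let $\gamma=\zeta^2/2$. At most $2^kM^{(1-\gamma)k}$ words agree with a given word in more than $\gamma k$ positions. Greedy selection therefore yields at least $M^{\gamma k}/2^k\ge2^k$ words with pairwise inner products $\langle e_{\mathbf c},e_{\mathbf c'}\rangle\le\gamma$. Keep $2^k$ of them. If $|\Lambda(g)|=s\ge1$, then
$$s^2\zeta^2\le\Big\|\sum_{\mathbf c\in\Lambda(g)}e_{\mathbf c}\Big\|^2\le s+s(s-1)\frac{\zeta^2}2 .$$
Hence $s+1\le2/\zeta^2\le t$. □

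**Lemma A.2.** There are tuples $S_1,\dots,S_k\in[k]^\ell$, called *tests*, such that every set of at least $\alpha k$ blocks is avoided by fewer than $\alpha k$ tests.

*Proof.* Draw all entries independently and uniformly. A fixed set of at least $\alpha k$ tests avoids a fixed set of at least $\alpha k$ blocks with probability at most $(1-\alpha)^{\ell\alpha k}\le e^{-2k}$. There are at most $4^k$ such pairs of sets, and $4e^{-2}<1$. □

**The hard instances.** The variable is $x=(u,z)$, with $u\in\mathbb R^{[k]\times[M]}$ and $z\in\mathbb R^{[k]\times[M]^\ell}$. All objectives equal $\frac\mu2\|x\|^2$. Put
$$\omega(x)=\frac\mu2(\|x\|^2-1),\qquad\tau=\frac{\zeta^2}{3M\sqrt k},$$
and choose any $G\ge(\epsilon+\mu/2)/\tau$. The *public* constraints have the form $G\lambda(x)+\omega(x)$, for the following affine functions $\lambda$.

- *Global constraint.* The function $h_0$ uses $\lambda=1-\zeta-k^{-1/2}\sum_{b,c}u_{b,c}$.
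- *Counting clients.* For each $a\in[k]$ and $\sigma\in[M]^\ell$, one client uses $\lambda=M^\ell z_{a,\sigma}$.
- *Linking clients.* For each $a\in[k]$, $j\in[\ell]$, and $c\in[M]$, there are $W$ clients that use $\lambda=\zeta u_{S_a(j),c}-\sum_{\sigma:\sigma_j=c}z_{a,\sigma}$.

Since $\omega\ge-\mu/2$, a public constraint exceeds $\epsilon$ whenever its function $\lambda$ exceeds $\tau$.

The *private* constraints depend on sets $A_1,\dots,A_t\subseteq\mathcal C$. Define
$$K(A)\triangleq\operatorname{conv}\big(\{u:\|u\|\le\zeta\}\cup\{e_{\mathbf c}:\mathbf c\in A\}\big).$$
For each $j\in[t]$, a group of $(p+1)k$ clients holds
$$H_j(x)\triangleq\frac{L-\mu}2\operatorname{dist}^2(u,K(A_j))+\omega(x).$$
Half the squared distance to a closed convex set is convex and $1$-smooth. Thus Assumption 2.1(i) holds. Both $m$ and $n$ are constant multiples of $k$.

**Lemma A.3.** If $A_1,\dots,A_t$ have a common element, then (1) is feasible.

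*Proof.* Let $\mathbf c$ be a common element, and put $\sigma^a=(c_{S_a(1)},\dots,c_{S_a(\ell)})$. Set $u=(1-\zeta)e_{\mathbf c}$. Set $z_{a,\sigma^a}=\zeta/\sqrt k$ for each $a$, and set all other entries of $z$ to zero.

Then $\|x\|^2=(1-\zeta)^2+\zeta^2\le1$, so $\omega(x)\le0$. The global affine function vanishes, and each linking function equals $0$ or $-\zeta^2/\sqrt k$. Also, $u\in K(A_j)$ for every $j$. Only the $k$ counting clients $(a,\sigma^a)$ can be violated. □

**Lemma A.4.** If $x\in\mathbb R^n$ satisfies $h_0(x)\le\epsilon$ and $V_\epsilon(x)\le qk$, then $\|u\|\ge\varrho$.

*Proof.* Call an entry $(b,c)$ *heavy* if $u_{b,c}>2\tau/\zeta$. Call a block *crowded* if it has at least $p+1$ heavy entries. Call a test *intact* if all its linking functions $\lambda$ are at most $\tau$. A test that is not intact contributes at least $W$ to $V_\epsilon(x)$. Hence at most $qk/W\le\alpha k$ tests are not intact.

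Suppose that test $a$ is intact and that $b=S_a(j)$ is crowded. For each heavy entry $(b,c)$,
$$\sum_{\sigma:\sigma_j=c}z_{a,\sigma}\ge\zeta u_{b,c}-\tau>\tau .$$
So $M^\ell z_{a,\sigma}>\tau$ for some $\sigma$ with $\sigma_j=c$. Distinct values of $c$ give distinct $\sigma$. Thus at least $p+1$ counting clients of test $a$ contribute to $V_\epsilon(x)$.

If at least $\alpha k$ blocks were crowded, Lemma A.2 would give at least $(1-2\alpha)k$ such tests. Then $V_\epsilon(x)\ge(p+1)(1-2\alpha)k>qk$, which is impossible. The number of heavy entries is therefore at most $pk+\alpha Mk\le(p+\zeta)k$.

Now use $h_0(x)\le\epsilon$, and apply the Cauchy–Schwarz inequality to the heavy entries:
$$1-\zeta-\tau\le\frac1{\sqrt k}\sum_{b,c}u_{b,c}\le\sqrt{p+\zeta}\,\|u\|+\sqrt k\,M\,\frac{2\tau}\zeta=\sqrt{p+\zeta}\,\|u\|+\frac{2\zeta}3 .$$
Since $\tau\le\zeta/3$, the claim follows. □

**Lemma A.5.** If $A_1,\dots,A_t$ are pairwise disjoint, no $x\in\mathbb R^n$ satisfies both $h_0(x)\le\epsilon$ and $V_\epsilon(x)\le qk$.

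*Proof.* Suppose that $x$ does. By Lemma A.4, $\|u\|\ge\varrho$. Let $g=u/\|u\|$. Since $|\Lambda(g)|<t$, some $A_j$ is disjoint from $\Lambda(g)$. Then $\langle g,\cdot\rangle\le\zeta$ on $K(A_j)$, so $\operatorname{dist}(u,K(A_j))\ge\varrho-\zeta$. By (3),
$$H_j(x)\ge\frac{L-\mu}2(\varrho-\zeta)^2+\frac\mu2(\varrho^2-1)\ge\frac L2(\varrho-\zeta)^2-\frac\mu2>\epsilon .$$
This constraint belongs to $(p+1)k>qk$ clients, a contradiction. □

#### A.3.3 Lower bound

We use the following published result.

**Lemma A.6 (Bar-Yossef et al., 2004).** Suppose that $t\ge2$ players hold subsets of an $N$-element set and communicate on a shared blackboard. The subsets are promised either to be pairwise disjoint, or to have one common element and be otherwise disjoint. Every randomized protocol that distinguishes the two cases with error at most $1/8$ writes $\Omega(N/t^2)$ bits in the worst case.

For fixed $t$ and large $N$, the bound also holds with shared randomness and error $1/9$. This is because shared randomness can be removed at an additive cost of $O(\log(tN))$ bits (Newman, 1991). We take $N=|\mathcal C|=2^k$.

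*Bit model.* Suppose that a method succeeds using at most $B$ bits. Player $j$ simulates the clients holding $H_j$ and posts their messages. All players simulate the server and the public clients, and they reject if the budget is exceeded. Otherwise, they all know the output $x$. Each player then posts one bit stating whether $H_j(x)\le\epsilon$. They accept exactly when $x$ is $(q,\epsilon)$-feasible.

By Lemma A.5, they never accept disjoint sets. By Lemma A.3, they accept intersecting sets with probability at least $2/3$. Two independent repetitions reduce the error to $1/9$. Hence $2(B+t)=\Omega(2^k/t^2)$.

*Oracle model.* It suffices to simulate an exact call to $H_j$ using $O(tk)$ bits. All players know the query $(u,z)$. The answer is determined by the projection $\pi$ of $u$ onto $K(A_j)$.

If $\pi=u$, player $j$ says so. Otherwise, let $g=(u-\pi)/\|u-\pi\|$. The player posts $A'=A_j\cap\Lambda(g)$, which consists of fewer than $t$ words, each specified by $k$ bits.

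The point $\pi$ maximizes $\langle g,\cdot\rangle$ over $K(A_j)$, and the maximum is at least $\zeta$. Write $\pi$ as a convex combination, with positive weights, of the points generating $K(A_j)$. Each of these points attains the maximum, so every $e_{\mathbf c}$ among them has $\mathbf c\in A'$. Thus $\pi\in K(A')\subseteq K(A_j)$. All players can therefore recover $\pi$ exactly by projecting $u$ onto $K(A')$.

A method making $Q$ calls now gives a protocol with $O(Qtk+t)$ bits. This proves (ii). □

#### A.3.4 Acceleration

Fix a level $\theta$, an integer $T\ge2$, and a starting point $x_0=w_1\in\mathcal B$. Put $a_r=r(r+1)/2$ and $c_r=2L(1-1/T)^{r-T}$. A *phase* performs the following steps for $r=1,\dots,T$.

1. Query $y_r=(a_{r-1}x_{r-1}+rw_r)/a_r$.
2. Set $\mathcal Q=\{v\in\mathcal P(y_r):\underline f(v;y_r)\le\theta\}$. Declare failure if this set is empty.
3. Apply Definition 3.2 with tuple length $T$, $w=w_r$, $c=c_r$, and $\phi=-\frac{r\mu}2\|\cdot-y_r\|^2$. Let $E_r$ be the minimum, let $\bar v_r$ be the mean of a minimizing tuple, and set $w_{r+1}=w^+$.
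4. Set $x_r=(a_{r-1}x_{r-1}+r\bar v_r)/a_r$.

Define $\bar E=\sum_rE_r/a_T$ and $\bar y=\sum_rry_r/a_T$.

**Lemma A.7.** (i) If a phase ends with $\bar E\le\epsilon/2$, then $x_T$ is $(T^2,\epsilon/2)$-feasible and $f(x_T)\le\theta+\epsilon/2$.

(ii) If $\theta\ge f_k^*$, the phase does not declare failure, and
$$\bar E+\frac\mu2\|\bar y-x^*\|^2\le\frac{6L}{T^2}\|w_1-x^*\|^2.\tag{4}$$

*Proof.* (i) Discard each client whose round-$r$ model is positive at some point of the round-$r$ tuple, for some $r$. At most $T^2k$ clients are discarded. Let $\varphi$ be $f-\theta$, or $h_0$, or a retained constraint.

We have $x_r-y_r=\frac r{a_r}(\bar v_r-w_r)$ and $Lr^2/a_r\le2L\le c_r$. Smoothness and convexity give
$$\begin{aligned}a_r\varphi(x_r)&\le a_{r-1}\varphi(x_{r-1})+r\big[\varphi(y_r)+\langle\nabla\varphi(y_r),\bar v_r-y_r\rangle\big]+\frac{c_r}2\|\bar v_r-w_r\|^2\\&\le a_{r-1}\varphi(x_{r-1})+E_r .\end{aligned}$$
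The second inequality uses $\underline\varphi(v;y_r)\le0$ at each point $v$ of the tuple. Summing, with $a_0=0$, yields $\varphi(x_T)\le\bar E$.

(ii) Here $x^*\in\mathcal Q$ in every round. Since $c_{r+1}=c_r(1-1/T)$, inequality (2) gives
$$E_r+\frac{r\mu}2\|y_r-x^*\|^2\le\frac{c_r}2\|w_r-x^*\|^2-\frac{c_{r+1}}2\|w_{r+1}-x^*\|^2 .$$
Sum over $r$, divide by $a_T\ge T^2/2$, and apply Jensen's inequality. The bound $c_1\le2eL\le6L$ gives (4). □

Take $T=\lceil\sqrt{12LD^2/\epsilon}\rceil$, so that $T^2\le20LD^2/\epsilon$. Call a level *successful* if the phase started at $0$ ends with $\bar E\le\epsilon/2$. By (4), every $\theta\ge f_k^*$ is successful.

Now bisect the interval $[f(0)-\Delta,f(0)+\Delta]$, which contains $f_k^*$. A successful midpoint replaces the upper endpoint, and an unsuccessful one replaces the lower endpoint. The upper endpoint stays successful, and the lower endpoint stays at most $f_k^*$. After $O(\log(2+\Delta/\epsilon))$ runs, the width is at most $\epsilon/2$. By Lemma A.7(i), the point obtained at the upper endpoint is a $(T^2,\epsilon)$-solution. This proves (iii). □

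### A.4 Proof of Theorem 4.3

**(i) Attainable factors.** Here $p\ge\kappa$, so $\beta\ge1$ and
$$\epsilon_R\le\frac{LD^2}2\min\{1/R,\ \beta^{1-R}\}.$$
Also, $\beta^{-1}\le1-(1/\kappa-1/p)$. Both claims follow from Theorem 4.1(i).

**(ii) Unattainable factors.** Here $p\le\lceil\kappa\rceil-1<\kappa$, so $\epsilon^*(q)>0$.

**(iii) Acceleration.** Take $T=\lceil\sqrt{24\kappa}\rceil$, so that $T^2\le35\kappa$. At a given level, run up to $N=\lceil\log_2(2+\mu D^2/\epsilon)\rceil$ phases. Start the first at $0$ and each later one at the preceding $\bar y$. The level is successful if some phase ends with $\bar E\le\epsilon/2$.

Suppose $\theta\ge f_k^*$. The right side of (4) is at most $\frac\mu4\|w_1-x^*\|^2$. Hence every phase with $\bar E>\epsilon/2$ at least halves the squared distance to $x^*$. If all $N$ phases had $\bar E>\epsilon/2$, the last would give $\epsilon/2<\frac\mu4D^22^{1-N}$, which is false. So $\theta$ is successful, and the bisection in Section A.3.4 applies.

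**(iv-1) Common slack: upper bound.** Assume $\epsilon\le\delta$. A *check* at $y\in\mathcal B$ uses one round and stops the method if $y$ is $(q,\epsilon)$-feasible. Otherwise, it selects $i=0$ if $h_0(y)>\epsilon$, and a uniformly random client with $h_i(y)>\epsilon$ if not.

Call $i$ *good* if $h_i(x^*)\le0$. The index $0$ is good, and a random selection is made among more than $qk$ clients. Thus, conditionally on the past, each selection is good with probability at least $1-1/q$.

Let $T=\lceil9\kappa\delta/\epsilon\rceil$. One *trial* proceeds as follows, with every step projected onto $\mathcal B$.

1. Check the origin. Take $\lceil\kappa\log(1+\mu D^2/\delta)\rceil$ gradient steps of size $1/L$ on the selected constraint, reaching a point $y_0$.
2. For $r=0,\dots,T-1$, check $y_r$. Obtain $y_{r+1}$ by one gradient step of size $\gamma_r=2/(\mu(r+2\kappa))$ on the selected constraint.

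This is a shifted version of the stepsize in Lacoste-Julien et al. (2012).

Consider a step of size $\gamma$ from $y$ to $y^+$ on a good constraint. Strong convexity and the bound $\|\nabla h_i(y)\|^2\le2L(h_i(y)+\delta)$ give
$$\|y^+-x^*\|^2\le(1-\gamma\mu)\|y-x^*\|^2-2\gamma(1-L\gamma)h_i(y)+2L\gamma^2\delta.\tag{5}$$

Suppose that a trial makes $T+1$ good selections without stopping, and put $d_r=\|y_r-x^*\|^2$. Iterating (5) with $\gamma=1/L$ gives $d_0\le3\delta/\mu$. For the later steps, put $s=r+2\kappa$. Since $\gamma_r\le1/L$ and $h_i(y_r)>\epsilon$,
$$d_{r+1}\le\Big(1-\frac2s\Big)d_r-\frac{4\epsilon}{\mu s}+\frac{8L(\delta+\epsilon)}{\mu^2s^2}.$$
Multiplying by $\mu s(s-1)$, and using $s-1\ge r+1$, gives
$$\mu s(s-1)d_{r+1}\le\mu(s-1)(s-2)d_r-4\epsilon(r+1)+16\kappa\delta .$$
Summation yields $2\epsilon T^2\le12\kappa^2\delta+16\kappa\delta T$. Since $2\epsilon T^2\ge18\kappa\delta T$, it follows that $T\le6\kappa$. This contradicts $T\ge9\kappa$.

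A trial therefore stops successfully with probability at least $(1-1/q)^{T+1}$. Running $\lceil2(1-1/q)^{-(T+1)}\rceil$ independent trials succeeds with probability at least $1-e^{-2}>2/3$. For small $\epsilon$, the total number of rounds is at most $\exp(C_1\delta/\epsilon)$.

**(iv-2) Common slack: lower bound.** Use the instances of Section A.3.2 at the radius $D_0$ defined by $D_0^2=4\epsilon/(L/p-\mu)$. At this radius, $\epsilon$ is half the threshold, so the constants of the construction depend only on $q$ and $\kappa$. For small $\epsilon$, we have $D_0\le D$. Enlarging the ball to radius $D$ is harmless, because Lemma A.5 holds on all of $\mathbb R^n$. Rescale so that $D_0=1$, which preserves $\delta/\epsilon$.

Call $-\min h$ the *slack* of $h$. Each private constraint has slack $\mu/2$. A public constraint has slack
$$\frac{G^2\|\nabla\lambda\|^2}{2\mu}+\frac\mu2-G\lambda(0).$$
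Every $\lambda$ satisfies $\lambda(0)\ge0$ and $\|\nabla\lambda\|\le M^\ell$. Both hold with equality for the counting clients, so these clients have the largest slack.

At the smallest permitted $G$, this slack is at most $Ck\epsilon$, where $C$ depends only on $q$ and $\kappa$. Take $k=\lfloor\delta/(C\epsilon)\rfloor$, and increase $G$ until the counting clients have slack exactly $\delta$.

To equalize the other slacks, introduce a coordinate $\xi$ and add $\frac\mu2\xi^2$ to every function. Then replace each linking or private client, of slack $\delta_i$, by two clients with constraints
$$h_i(x)+\frac\mu2\xi^2\pm\sqrt{2\mu(\delta-\delta_i)}\,\xi .$$
Every client now has slack $\delta$, and $h_0$ has slack at most $\delta$.

Lemma A.3 remains true with $\xi=0$, since its point satisfies every duplicated constraint. Lemma A.5 also remains true, since each old violation forces at least one new violation. The added terms are public, so the simulation in Section A.3.3 is unchanged.

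Thus $\Omega(2^k/k)$ calls are necessary. Each round makes $m=O(k)$ calls, so $R(\epsilon)=\Omega(2^k/k^2)$. For small $\epsilon$, this is at least $\exp(c_1\delta/\epsilon)$. □

### A.5 Finite precision

Fix $\epsilon'>0$. Suppose that Algorithm 1 replaces each model by a continuous function $\widetilde\varphi$ with
$$\underline\varphi(\cdot;y)-\epsilon'\le\widetilde\varphi\le\varphi\quad\text{on }\mathcal B.\tag{6}$$
Lemma 3.1(i) and the recursion in Section A.3.1 are unchanged. The errors in Lemma 3.1(ii) increase by at most $\epsilon'$. Hence the output is a $(q,\epsilon+\epsilon')$-solution whenever $\epsilon>\epsilon_R$.

All query points lie in $\mathcal B$. To obtain (6), the server sends a rounded point $\tilde y\in\mathcal B$ with $\|\tilde y-y\|\le\epsilon'/(4LD)$. The function $\chi=\varphi-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth. Thus, for $v\in\mathcal B$,
$$\underline\varphi(v;y)-\underline\varphi(v;\tilde y)\le\langle\nabla\chi(y)-\nabla\chi(\tilde y),v-\tilde y\rangle\le\epsilon'/2 .$$
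Each client rounds its values and gradients at $\tilde y$ so that its models change by at most $\epsilon'/4$ on $\mathcal B$. The server subtracts $\epsilon'/4$ from each model, which gives (6).

Let $\Gamma=LD^2+\max_\varphi\big(|\varphi(0)|+D\|\nabla\varphi(0)\|\big)$, where the maximum is over all $f_i$ and $h_i$. Each message then has $O\big(n\log(2+n\Gamma/\epsilon')\big)$ bits. □
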